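# A Short Proof of the Regret Bounds for Classifier Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dembczyński, Waegeman and Hüllermeier showed that ε-approximate inference in a classifier chain with $m$ labels reaches a subset 0/1 regret of at most $2^{-k}-2^{-m}$ in $O(m2^k)$ iterations. We give a short, complete proof for their unmodified algorithm. Instead of following the sizes of its two lists over time, we count the nodes at which the search falls below its threshold. These nodes are disjoint events, and each accounts for at most $m+2$ iterations. We also prove the companion theorem on greedy inference. Its Hamming bound is valid but, contrary to the original statement, not tight, and we determine the exact value. One example shows that all the resulting regret bounds are sharp.

## 1 INTRODUCTION

A classifier chain predicts binary labels one after another, passing each decision to the next classifier [9]. In its probabilistic form [2], it describes a distribution on the leaves of a binary tree. Minimizing the subset 0/1 loss then means finding a most probable leaf, preferably without inspecting all of them.

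Dembczyński, Waegeman and Hüllermeier [5] state two theorems on this problem. Their Theorem 1, given without proof, concerns the worst-case regret of greedy search. Their Theorem 2, which we take as the main theorem, trades regret against running time for a search with a probability threshold. Its proof bounds the length of one list and the number of replacements of each entry, and then repeats the reasoning for a second list. The regret bound is asserted rather than derived.

Related searches have been studied for general classifier trees [3], label trees [1] and probabilistic automata [8]. The ingredients we use are classical. That there are at most $1/\epsilon$ disjoint events of probability at least $\epsilon$ is folklore. The subtree of prefixes above a threshold is familiar from Tunstall and Khodak codes [7], and the optimality of the first leaf reached by best-first search is Dijkstra's argument [6]. Our contribution is to organize the proof around the tips of this subtree. They account for the cost of both phases of the algorithm at once, and one of them supplies the term $2^{-m}$.

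Sections 2 and 3 fix the notation. Section 4 proves both theorems, numbered as in [5], and compares the arguments. No external result is used.

## 2 MULTI-LABEL CLASSIFICATION

Fix an instance $\boldsymbol x$, and let $\mathbf P$ be the conditional distribution of its label vector $\mathbf Y\in\{0,1\}^m$. The subset 0/1 loss and the Hamming loss of a prediction $\boldsymbol h\in\{0,1\}^m$ have the risks

$$\mathbf P(\mathbf Y\ne\boldsymbol h)\qquad\text{and}\qquad \frac1m\sum_{i=1}^m\mathbf P(Y_i\ne h_i).$$

The *regret* of $\boldsymbol h$ is its risk minus the least possible risk. The first risk is minimized by a joint mode $\boldsymbol y^*$, and the second by taking the more probable value of each label. The two regrets are therefore

$$r_s(\boldsymbol h)=\mathbf P(\mathbf Y=\boldsymbol y^*)-\mathbf P(\mathbf Y=\boldsymbol h),\tag{1}$$

$$r_H(\boldsymbol h)=\frac1m\sum_{i=1}^m\max\{0,\;1-2\,\mathbf P(Y_i=h_i)\}.\tag{2}$$

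## 3 PROBABILISTIC CLASSIFIER CHAINS

The nodes of the *probability tree* are the binary words of length at most $m$. The root is the empty word, the leaves are the label vectors, and a non-leaf $v$ has the children $v0$ and $v1$. We identify $v$ with the event that $\mathbf Y$ begins with $v$, and write $p(v)$ for its probability. Thus

$$p(\text{root})=1,\qquad p(v)=p(v0)+p(v1).$$

Two nodes are disjoint events unless one is a prefix of the other. Every word counts as a prefix of itself.

The classifiers of the chain estimate the ratios $p(v1)/p(v)$. As in both theorems of [5], we assume that these estimates are exact. A search can then compute $p$ by multiplication as it descends. The algorithms below never query a classifier at a node of probability zero.

## 4 INFERENCE IN THE PROBABILITY TREE

### 4.1 Greedy Search

**Algorithm 1** Greedy search from a node $v$

```
while v is not a leaf do
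    v ← the more probable child of v (v0 in case of a tie)
return v
```

Let $\boldsymbol h_G=(g_1,\dots,g_m)$ be the result of starting at the root. Each step keeps at least half of the probability, so

$$p(g_1\cdots g_i)\ge2^{-i}\qquad(1\le i\le m).\tag{3}$$

This is the only fact from this subsection that the proof of the main theorem needs.

**Theorem 1** *With suprema taken over all distributions on $\{0,1\}^m$,*

$$\sup_{\mathbf P}r_s(\boldsymbol h_G)=2^{-1}-2^{-m},\qquad \sup_{\mathbf P}r_H(\boldsymbol h_G)=1-\frac2m\sum_{i=1}^m2^{-i}.$$

*Proof:* If $p(\boldsymbol y^*)>1/2$, each nonempty prefix of $\boldsymbol y^*$ is more probable than its sibling, so $\boldsymbol h_G=\boldsymbol y^*$. Otherwise (1) and (3) give $r_s(\boldsymbol h_G)\le2^{-1}-2^{-m}$. By (3) we also have $\mathbf P(Y_i=g_i)\ge2^{-i}$, so the $i$-th term of (2) is at most $1-2\cdot2^{-i}$.

For sharpness, let $1/2<q<1$. Generate the labels in order, each being 0 with probability $q$, until the first 1 occurs, and set all later labels to 1. Then $\boldsymbol h_G=0^m$, and

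$$p(1^m)=1-q,\qquad p(0^m)=q^m,\qquad \mathbf P(Y_i=0)=q^i.$$

By (1) and (2), both bounds are approached as $q\downarrow1/2$. ∎

In [5], the second supremum is stated to be the larger number $1-\frac1m\sum_{i=1}^m2^{-i}$. Theorem 1 implies that upper bound. Equality, however, is false: for $m=1$ the expression equals $1/2$, although greedy search is optimal. The proof above shows that the expression is the supremum of the Hamming *risk* of $\boldsymbol h_G$.

### 4.2 The ε-approximate Algorithm

Algorithm 2 is the procedure of [5] in our notation. Ties in the choice of a most probable node or leaf may be broken arbitrarily. By an *iteration* we mean a pass through any loop, including the loop of Algorithm 1.

**Algorithm 2** ε-approximate inference

```
Q ← {root};  K ← ∅
while Q ≠ ∅ do
    pop a most probable node v from Q
    if v is a leaf then return v
    insert into Q each child w of v with p(w) ≥ ε
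    if there is no such child then insert v into K
for each v in K do
    run Algorithm 1 from v
return a most probable leaf among those obtained
```

**Theorem 2** *Let $0\le k\le m$ and $\epsilon=2^{-k}$. For every $\mathbf P$, Algorithm 2 takes at most $(m+2)2^k$ iterations, and its output $\boldsymbol h_\epsilon$ satisfies*

$$r_s(\boldsymbol h_\epsilon)\le2^{-k}-2^{-m}.$$

*Proof:* Call a node $v$ *heavy* if $p(v)\ge\epsilon$, and call a heavy node with no heavy child a *tip*. Prefixes of heavy nodes are heavy, so no tip is a prefix of another. The tips are thus disjoint events, and their number $n$ satisfies

$$n\epsilon\le\sum_{t\text{ a tip}}p(t)\le1.\tag{4}$$

Only heavy nodes enter $Q$ and only tips enter $K$, each at most once. Charge a tip of length $d$ for popping its $d+1$ prefixes from $Q$, for its own turn in $K$, and for the $m-d$ greedy steps below it. Every heavy node is a prefix of a tip, so this covers all iterations. There are therefore at most $(m+2)n\le(m+2)2^k$ of them.

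If $\boldsymbol y^*$ is heavy, then $Q$ holds a prefix of $\boldsymbol y^*$ whenever the while condition is tested, because popping a proper prefix inserts the next one. The loop therefore ends by popping a leaf at least as probable as such a prefix. This leaf is a mode, and the regret is zero.

If $\boldsymbol y^*$ is not heavy, then no leaf is, so all heavy nodes are popped and all tips enter $K$. The last heavy node on the path from the root to $\boldsymbol h_G$ is a tip, since its more probable child is not heavy. Hence $\boldsymbol h_G$ is among the leaves obtained, and (3) gives

$$r_s(\boldsymbol h_\epsilon)\le p(\boldsymbol y^*)-p(\boldsymbol h_G)<2^{-k}-2^{-m}.\qquad∎$$

The corollary in [5] on exact inference follows from the same count.

**Corollary 1** *If $p(\boldsymbol y^*)>2^{-k}$, then Algorithm 2 completes fewer than $m2^k$ iterations before it pops and returns a joint mode.*

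*Proof:* The mode is heavy, so the first loop returns a mode. It is also a tip of probability greater than $\epsilon$, so (4) gives $n<2^k$. Each completed iteration pops a non-leaf prefix of a tip, and there are at most $mn$ such prefixes. ∎

For integer $k$ and $m\ge2$, the strict bound still holds if the final pop is counted, since $mn+1\le m(2^k-1)+1<m2^k$.

The regret bound of Theorem 2 is sharp for every integer $1\le k\le m$. Let the first $k-1$ labels form a uniformly random word $u$, and independently draw the other $m-k+1$ labels as in the proof of Theorem 1. Every node $u0$ is heavy. A node with a 1 beyond position $k-1$ has probability at most $2^{1-k}(1-q)<\epsilon$. All tips therefore have the form $u0^j$, and the output has the form $u0^{m-k+1}$. Comparing it with $u1^{m-k+1}$ gives

$$r_s(\boldsymbol h_\epsilon)\ge2^{1-k}\left(1-q-q^{m-k+1}\right)\longrightarrow2^{-k}-2^{-m}\qquad(q\downarrow1/2).$$

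### 4.3 Discussion: The Original Argument Revisited

The running-time argument of [5] has three steps: a bound on the size of $Q$ at all times, a bound on the replacements of each entry, and a repetition for $K$. Although brief, it needs additions to become a complete proof.

The size bound requires the invariant that no entry of $Q$ is a prefix of another, since even a point mass has $m+1$ heavy nodes. Moreover, a short list and few generations of replacements do not by themselves imply few iterations. Depth-first traversal stores at most $m+1$ nodes and has $m$ generations, yet visits the whole tree. One can repair this by counting heavy nodes level by level. That count misses the greedy descents, which run below the threshold, so a second count is then needed for $K$.

Inequality (4) replaces all of these steps. It concerns a set determined by $\mathbf P$ and $\epsilon$ alone, so the cost analysis involves neither the length of $Q$ nor the order in which nodes are processed. The same set gives the regret bound. A threshold argument alone yields only $2^{-k}$, and the improvement by $2^{-m}$ holds because the greedy path passes through a tip.

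This comparison is with the proof printed in [5]. We did not have the full texts of the workshop version [4] or the later paper [3], and we claim no priority for the corrected Hamming constant or the extremal example.

## 5 CONCLUSIONS

The guarantee for ε-approximate inference follows from best-first order and two properties of the tips: they are disjoint events, and one of them lies on the greedy path. This proves the main theorem of [5] at full strength, with an explicit iteration count, together with its corollary. The bounds for greedy inference rest on the fact that each step keeps at least half of the probability. With the Hamming constant corrected, all three regret bounds are sharp.

## REFERENCES

[1] R. Busa-Fekete, K. Dembczyński, A. Golovnev, K. Jasinska, M. Kuznetsov, M. Sviridenko, and C. Xu, 'On the computational complexity of the probabilistic label tree algorithms', arXiv:1906.00294, (2019).

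[2] K. Dembczyński, W. Cheng, and E. Hüllermeier, 'Bayes optimal multilabel classification via probabilistic classifier chains', in *ICML 2010*, (2010).

[3] K. Dembczyński, W. Kotłowski, W. Waegeman, R. Busa-Fekete, and E. Hüllermeier, 'Consistency of probabilistic classifier trees', in *ECML/PKDD 2016*, (2016).

[4] K. Dembczyński, W. Waegeman, and E. Hüllermeier, 'Joint mode estimation in multi-label classification by chaining', in *ECML Workshop on Collective Inference and Learning on Structured Data*, (2011).

[5] K. Dembczyński, W. Waegeman, and E. Hüllermeier, 'An analysis of chaining in multi-label classification', in *ECAI 2012*, pp. 294–299, (2012).

[6] E.W. Dijkstra, 'A note on two problems in connexion with graphs', *Numerische Mathematik*, **1**, 269–271, (1959).

[7] M. Drmota, Y.A. Reznik, and W. Szpankowski, 'Tunstall code, Khodak variations, and random walks', *IEEE Transactions on Information Theory*, **56**(6), (2010).

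[8] C. de la Higuera and J. Oncina, 'Computing the most probable string with a probabilistic finite state machine', in *FSMNLP 2013*, pp. 1–8, (2013).

[9] J. Read, B. Pfahringer, G. Holmes, and E. Frank, 'Classifier chains for multi-label classification', *Machine Learning*, **85**(3), 333–359, (2011).
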